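# Reconstruction of Generic Mixtures of Structured Probabilistic Circuits with Different Unknown Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models, latent tree models and structured probabilistic circuits all describe a distribution by passing hidden states along a tree. We study mixtures of $r$ such models over $n$ binary variables, where each component has $w\ge2$ hidden states and its own unknown tree. Given exact oracle access to the probability generating polynomial (PGP) of the mixture, we recover every mixture weight, and a width-$w$ circuit with signed entries for every component, in randomized time polynomial in $n$, $r$, $w$ and the bit length of the parameters. The trees are arbitrary. We assume that the parameters are generic and that $(w\log(nr))^C\le n$ for an absolute constant $C$, which allows $2^{n^{\Omega(1)}}$ components. The algorithm restricts the mixture to three sets of variables of very different sizes and computes a canonical direct sum decomposition of the resulting tensor. The exponent of its running time is large. To our knowledge, no earlier algorithm for this model is polynomial in $r$, even for hidden Markov models with two states.

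## 1. Introduction

Agarwal, Dutta and Bläser (2026) showed that a generic mixture of Bernoulli product distributions can be recovered exactly from queries to its generating polynomial. They asked whether richer mixtures, such as mixtures of bounded-treewidth models, can be reconstructed too. In the circuit literature, the counterpart of bounded treewidth is *structured decomposability* with bounded width: the circuit splits the variables according to a fixed tree (Pipatsrisawat & Darwiche, 2008).

**Guiding Question.** *Can a mixture of many structured circuits, each on its own unknown tree, be reconstructed in time polynomial in the number of components?*

**Model.** Let $\tau$ be a tree with leaves $[n]$ whose internal nodes have degree three. A *structured circuit of width $w$* on $\tau$ has a $2\times w$ table $h_j$ at each leaf $j$ and a $w\times w\times w$ table $h_v$ at each internal node $v$. It computes

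$$p(x)=\sum_{\sigma}\ \prod_{j\in[n]}h_j(x_j,\sigma_j)\prod_{v}h_v(\sigma_v),$$

where $\sigma$ assigns a state in $[w]$ to each edge, and $\sigma_j,\sigma_v$ are the states of the edges incident with $j$ and $v$. We allow two types of component.

- In a *dense circuit*, every table entry is a free parameter.
- In a *latent tree model*, every node carries a hidden state in $[w]$. The parameters are a $w\times w$ table on each edge and a $2\times w$ emission table at each leaf. Absorbing each edge table into one endpoint turns this into a structured circuit.

On a caterpillar tree, these are respectively multilinear read-once oblivious algebraic branching programs (ROABPs) and inhomogeneous hidden Markov models, in an arbitrary variable order.

A mixture consists of components $p_1,\dots,p_r$ of either type, on trees $\tau_1,\dots,\tau_r$, and coefficients $\mu_i$. All parameters are positive rationals. We write

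$$q_i=\mu_ip_i,\qquad q=\sum_{i=1}^r q_i,\qquad f(\xi)=\frac1Z\sum_{x\in\{0,1\}^n}q(x)\,\xi^x,\qquad Z=\sum_xq(x). \tag{1}$$

The algorithm knows $n,r,w$ and may evaluate the PGP $f$ at rational points. For example, $f$ may be given by a probabilistic generating circuit (PGC; Zhang et al., 2021).

**Why different trees?** If all trees coincide, the mixture is a single structured circuit of width $rw$. Different trees make the model much more expressive: a sum of two small ROABPs can need exponential width in every order (Kayal et al., 2016). Architectures such as random sum-product networks also mix circuits built on different trees (Peharz et al., 2019).

### 1.1. Our results

**Theorem 1.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $w\ge2$ and $(w\log_2(nr))^C\le n$. Given oracle access to the PGP of a generic mixture (1) on arbitrary trees, the algorithm outputs, with probability at least $0.9$ and up to the order of the components:*

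1. *each mixture weight $\sum_xq_i(x)/Z$;*
2. *for each $i$, a tree $\hat\tau_i$ and a structured circuit of width $w$ on it, with rational and possibly negative entries, that computes $q_i/Z$ exactly.*

*Every split of $[n]$ induced by an edge of $\tau_i$, with at least $8\lceil\log_2w\rceil$ leaves on both sides, is also a split of $\hat\tau_i$. The algorithm makes $\mathrm{poly}(n,r,w)$ queries. Its running time is polynomial in $n,r,w$ and the bit length of the parameters.*

*Remark* 1.2. The tables of a circuit are not determined by the function it computes, since one can change basis on any edge. We recover each component as a function. The output circuit is immediately a PGC for it, so all marginals of the component can be computed.

*Remark* 1.3. The constant $C$ and the exponent of the running time are very large. The theorem establishes polynomial-time solvability, and the algorithm as analysed is not practical.

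**Genericity.** Definition 3.2 gives the precise condition. It holds with probability at least $1-2^{-n}$ if each parameter is drawn independently and uniformly from any set of $2^B$ positive rationals, for a suitable $B=\mathrm{poly}(n,r,w)$. An adversary may therefore choose all the trees and confine each parameter to an arbitrarily short interval. The trees may be identical, similar or unrelated.

### 1.2. Related works

**Learning mixtures of tree models.** Anandkumar et al. (2012) learn mixtures of graphical models from samples. Their components have no hidden variables. Their running time is exponential in the size of separators in the union of the graphs, which can be $r$ for a mixture of $r$ trees. Mossel and Roch (2012) recover the trees in mixtures of constantly many sufficiently different phylogenies. Rhodes and Sullivant (2012) prove generic identifiability for large phylogenetic mixtures whose trees share suitable splits. Our oracle is stronger than sample access. In return, we handle hidden variables, arbitrary trees and very many components together.

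**A circuit reconstruction viewpoint.** A single ROABP in a known order can be learned in polynomial time (Beimel et al., 2000). Finding the order is NP-hard in the worst case, while for a single generic ROABP it can be found in quasi-polynomial time (Bhargava et al., 2024). For sums in different orders, there are identity tests when the number of summands is constant (Gurjar et al., 2017), and there are lower bounds (Chatterjee et al., 2024). Theorem 1.1 reconstructs generic sums with up to $2^{n^{\Omega(1)}}$ summands.

### 1.3. Our perspective and comparison

We keep the plan of Agarwal et al. (2026): restrict to few variables, decompose a tensor, and join the local answers. In their setting each component has rank one on every restriction, and they obtain $O(nr^2)$ queries. In ours a component has many hidden variables, and no single partition of the variables is compatible with all the trees.

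Reconstruction through direct sum decompositions follows the philosophy of Garg et al. (2020). The centroid of a tensor, which computes these decompositions, is a known tool (Huang et al., 2021; Canino et al., 2025). We also borrow the notion of an injective region from matrix product states (Pérez-García et al., 2007). The new ingredients are the unbalanced restrictions, the proof that they produce a direct sum for arbitrary trees, and the proof that the decomposition usually leaves a component intact.

## 2. Proof idea and algorithm overview

We identify $x\in\{0,1\}^n$ with a subset of $[n]$, write $\oplus$ for symmetric difference, and abbreviate $x\oplus\{j\}$ to $x\oplus j$.

**Preprocessing.** Substitute $\xi_j=s$ for $j\in x$ and $\xi_j=0$ otherwise. The coefficient of $s^{|x|}$ in $f$ is then $q(x)/Z$, so $n+1$ queries give this value. Every later step commutes with scaling, so we assume that we can query $q$ itself.

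The main task is to turn an oracle for $q$ into oracles for $q_1,\dots,q_r$. There are three issues.

**(1) Every component must have small rank on the same restriction.** A set $U$ of leaves cuts any tree into $O(|U|)$ segments. Flipping a few variables outside $U$ changes only a few segments. This gives a rank bound that holds for all trees at once. We apply it to three sets of variables, flipping many variables in the smallest set and few in the largest.

**(2) Different components must be linearly independent.** We do not control all linear relations between the components. However, a count of leading monomials shows that the relations are sparse, and a pruning step makes them harmless. The restricted tensor then behaves as a direct sum (Section 3).

**(3) A component must not fall apart.** The finest direct sum decomposition could split one component according to a hidden state. We show that this is unlikely at the point being evaluated (Section 4). A majority vote removes the remaining errors.

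**Stitching across restrictions.** These steps give the pairs $(q_i(x),q_i(x\oplus j))$ for any $x$ and $j$. Following a path in the cube labels the components consistently. Each component is then learned on its own (Section 5).

## 3. Unbalanced restrictions separate the components

### 3.1. Regions and windows

A *region* $E$ of a tree is a connected set of nodes with at most two boundary edges. Its *value* $p_E(x,\sigma)$ is the product of the tables in $E$, summed over the states of the internal edges, with the boundary states fixed to $\sigma$. The whole tree is a region with value $p(x)$. For fixed $x$, a region with two boundary edges gives a $w\times w$ matrix.

Let $U$ be a set of at least two leaves. Delete $U$ and the branching nodes of the subtree spanned by $U$. We call the remaining connected pieces the *segments of $U$*. There are at most $2|U|$ of them, and each has two boundary edges.

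**Lemma 3.1.** *Let $p$ have width $w$, and fix $z\in\{0,1\}^n$. The vectors $(p(z\oplus a\oplus S))_{a\subseteq U}$, over all $S\subseteq[n]\setminus U$ with $|S|\le d$, span a space of dimension at most $(2|U|w^2+1)^d$.*

*Proof.* Flipping $S$ changes the matrices of at most $d$ segments of $U$. Expand each changed matrix in the $w^2$ matrix units. By multilinearity, the vector is a combination of vectors that are each specified by at most $d$ pairs (segment, matrix unit). ∎

Let $\delta=1/\mathrm{poly}(n,r,w)$ be an error probability, to be fixed in Section 5.3. Put $\gamma=10^5$, and let $M_0$ be a sufficiently large absolute constant. Let $M$ be the least power of two that is at least $\max(M_0,\,w\log_2(r/\delta))$. Let $t$ be least with $M^t\ge r/\delta$, and set

$$R=M^t,\qquad \ell=\log_2M.$$

Then $tw\le M$ and $R\le Mr/\delta$.

A *placement* consists of the following disjoint sets of variables:

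- a set $A$ of size $20\gamma t\ell$;
- *groups* $B_1,\dots,B_t$, each of size $M^{140}$;
- *groups* $C_1,\dots,C_{\gamma t}$, each of size $M^{20}$.

It uses at most $M^{142}$ variables. Since $M=O(w\log(nr))$, we have $M^{142}\le n$ when $C$ is large enough.

A *row* is a subset $a\subseteq A$. A *column* $b$ picks one variable from each $B_h$, and a *layer* $c$ picks one from each $C_h$. Call these index sets $\Omega_1,\Omega_2,\Omega_3$. Their sizes are $R^{20\gamma}$, $R^{140}$ and $R^{20\gamma}$. The *window* of a function $p$ at the base point $z$ is the tensor

$$P(a,b,c)=p(z\oplus a\oplus b\oplus c).$$

A *fibre* in mode $\nu$ is a vector obtained by fixing the other two indices. Let $V_\nu(P)$ be the span of these fibres. For every component,

$$\dim V_\nu(P)\le D_\nu,\qquad D_1=R^{3\gamma+3},\quad D_2=R^{24},\quad D_3=D_1D_2. \tag{2}$$

For mode 1, apply Lemma 3.1 with $U=A$ and $d=(\gamma+1)t$, using $2|U|w^2+1\le M^3$. For mode 2, apply it with $U=A\cup\bigcup_hC_h$ and $d=t$, using $2|U|w^2+1\le M^{24}$. The rank in mode 3 is at most the product of the other two.

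Put $\rho_\nu=RD_\nu\ge rD_\nu$. The sizes were chosen so that

$$|\Omega_\nu|\ge R^{13}\rho_\nu^5\quad(\nu=1,2,3),\qquad |\Omega_1|>2D_1\rho_1^5. \tag{3}$$

### 3.2. Atoms and genericity

A sum $T=T_1+\dots+T_m$ of nonzero tensors is *direct* if, in each mode $\nu$, the spaces $V_\nu(T_1),\dots,V_\nu(T_m)$ are linearly independent. Every nonzero rational tensor has a unique finest direct decomposition over $\mathbb Q$, and it can be computed in polynomial time (Lemma A.1). We call its terms *atoms*. The atoms of a direct sum are the atoms of its summands. Injective linear maps on the spaces $V_\nu$ carry atoms to atoms.

Let $\mathcal K_i$ be the set of nonzero entries of atoms of subtensors of windows of $p_i$. It depends only on the tables of $p_i$. It contains every value $p_i(x)$, and it has size $2^{\mathrm{poly}(n,R)}$.

**Definition 3.2.** A mixture is *generic* if the following hold.

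- **(G1)** Consider any square matrix of order at most $\rho_3+1$ whose entries are values of $q$ or of regions of the $p_i$. If its determinant is a nonzero polynomial in the parameters, then it is nonzero at the given parameters.
- **(G2)** The sets $\mu_1\mathcal K_1,\dots,\mu_r\mathcal K_r$ are pairwise disjoint.

Condition (G1) excludes the zeros of $2^{\mathrm{poly}(n,R)}$ polynomials, each of degree $\mathrm{poly}(n,R)$. Once the tables are fixed, (G2) excludes $2^{\mathrm{poly}(n,R)}$ hyperplanes in $\mu$. The Schwartz–Zippel lemma therefore gives the probability bound stated in Section 1.1. From now on the mixture is generic.

We use (G1) in two ways.

*Witnesses.* To show that a matrix as in (G1) is nonsingular, it suffices to find one parameter setting where it is. The setting need not be positive. A latent tree setting serves for both types of component.

*Translation invariance.* Swapping the two rows of the table at leaf $j$, in all components, permutes the parameters and replaces $x$ by $x\oplus j$. Hence a matrix as in (G1) stays singular, or stays nonsingular, when all its evaluation points are translated by a common vector.

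### 3.3. Relations between components are sparse

**Lemma 3.3.** *Let $\mathbb K$ be a field, $\Omega\subset\mathbb Z^m$ a finite set, and $V,W\subseteq\mathbb K^\Omega$ subspaces. Let $\lambda=(\lambda_1,\dots,\lambda_m)$ be indeterminates. Suppose that $v\in V\otimes\mathbb K(\lambda)$ and that $u=(\lambda^\omega v_\omega)_{\omega\in\Omega}$ lies in $W\otimes\mathbb K(\lambda)$. Then $v$ has at most $\dim V\cdot\dim W$ nonzero coordinates.*

*Proof.* Clear denominators and fix a monomial order. The coordinates of $v$ lie in a $\mathbb K$-space of dimension at most $\dim V$. Polynomials with distinct leading monomials are linearly independent, so these coordinates have at most $\dim V$ leading monomials. Likewise, the coordinates of $u$ have at most $\dim W$. If $v_\omega\ne0$, then $\lambda^\omega$ is the ratio of the leading monomials of $u_\omega$ and $v_\omega$, and this ratio determines $\omega$. ∎

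The algorithm cannot see where the relations are supported. It therefore makes the tensor insensitive to the loss of any small set of indices.

**Pruning.** Let $T$ be a window of $q$. For a mode $\nu$, put $L=\rho_\nu^3$ and regard each index as the slice of $T$ that it selects. Greedily choose disjoint index sets $I_1,\dots,I_{L+1}$, each a basis for the slices not chosen before. If $|I_{L+1}|<|I_1|$, delete $I_1\cup\dots\cup I_L$. Repeat until no mode changes, and call the result $T'$.

A deletion in mode $\nu$ removes at most $L\rho_\nu$ indices and lowers the rank in that mode. So mode $\nu$ loses at most $\rho_\nu^5$ indices in total. At the end it contains $\rho_\nu^3+1$ disjoint bases.

**Proposition 3.4.** *For each placement there are sets of surviving indices $\Omega_\nu''\subseteq\Omega_\nu$, independent of $z$, with the following properties.*

1. *Each $\Omega''_\nu$ omits at most $2\rho_\nu^5$ indices, and pruning removes no surviving index.*
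2. *Let $P_i''$ be the window of $p_i$ restricted to the surviving indices. The atoms of $T'$, restricted to the surviving indices, are exactly the atoms of $\mu_1P_1'',\dots,\mu_rP_r''$.*

*Proof.* Pruning depends only on ranks. By translation invariance, it removes the same indices for every $z$.

Take $z=0$ and work over the field $\mathbb K$ of rational functions in the parameters. Fix a mode $\nu$ and write $\rho=\rho_\nu$. Let $V_i$ be the fibre space of the window of $p_i$ restricted to the indices of $T'$. By (2), $\sum_i\dim V_i\le\rho$.

While some $V_i$ contains a nonzero vector with at most $\rho^2$ nonzero coordinates, delete those coordinates from all the spaces. Each step lowers $\sum_i\dim V_i$, so at most $\rho^3$ coordinates are deleted. The remaining ones form $\Omega_\nu''$, which proves the first claim. Now every nonzero vector of every $V_i$ has more than $\rho^2$ nonzero coordinates. This is a rank condition, so it persists over extension fields.

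For each $i$ and $j$, multiply the row $x_j=1$ of the table at leaf $j$ of component $i$ by a new indeterminate $\lambda_{ij}$. This multiplies $p_i(x)$ by $\lambda_i^x$. It therefore rescales the coordinates of $V_i$ by distinct monomials in $\lambda_i$.

Apply Lemma 3.3 over $\mathbb K(\lambda_1,\dots,\lambda_{i-1})$, with $W$ the sum of the earlier rescaled spaces. It shows that the rescaled $V_i$ meets $W$ only in zero. So the rescaled spaces are independent.

The rescaling is a substitution into the parameters. Hence the matrix formed by bases of fibres of $P_1'',\dots,P_r''$ has a maximal minor that is a nonzero polynomial. By (G1) and translation invariance, the sum $T''=\sum_i\mu_iP_i''$ is direct at the given parameters, for every $z$.

Finally, passing from $T'$ to $T''$ removes at most $\rho_\nu^3$ indices in mode $\nu$, so one of the disjoint bases is untouched. Restriction is therefore injective on each $V_\nu(T')$, and it carries the atoms of $T'$ to those of $T''$. ∎

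## 4. A component stays in one piece

Fix a point $x$ and a variable $j$. A *draw* consists of a uniformly random placement with $j\in A$, and a uniformly random entry $(a_0,b_0,c_0)$. We set

$$z=x\oplus a_0\oplus b_0\oplus c_0.$$

The fibre $(\cdot,b_0,c_0)$ of the window then contains the values at both $x$ and $x\oplus j$. We call the variables in $b_0\cup c_0$ the *targets*. Throughout this section, $p$ is one fixed component and $\tau$ is its tree.

### 4.1. Readable regions

A region $E$ is *readable* if it can be partitioned into connected parts as follows. For each boundary edge there is a separate part, its *reader*, which is incident with that edge and contains at least $\ell$ leaves of $A$. There may be one further part, the *core*, which contains a leaf of $A$ and a designated leaf $k\notin A$.

**Lemma 4.1.** *Let $E$ be readable, and let $y\in\{0,1\}^n$. Consider the functions $a\mapsto p_E(y\oplus a,\sigma)$ on subsets $a\subseteq A\cap E$, for all boundary states $\sigma$. If $E$ has a core, include also the functions $a\mapsto p_E(y\oplus k\oplus a,\sigma)$. All these functions are linearly independent.*

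*Proof.* We give a witness. Put the identity matrix on the boundary edges and on the edges inside each part. Put the all-ones matrix on edges between parts. Each part then has a single hidden state.

In each reader, let $\ell\ge\log_2w$ leaves of $A$ emit the binary code of this state. In the core, let $k$ and one leaf of $A$ both emit the indicator of state $1$. Give all other leaves the all-ones table. The listed functions are then nonzero and have pairwise disjoint supports. ∎

**Definition 4.2.** A draw is *favourable* for $p$ if the following objects exist.

- **(F1)** Disjoint regions $S_u$, one for each target $u$, each with two boundary edges. The region $S_u$ contains $u$, no other target, and no leaf of $A$. For a leaf $v\in S_u$, let $\Delta(v)$ denote the matrix of $S_u$ at $z\oplus v$.
- **(F2)** In every group, a set of non-target leaves called *helpers*. For each target $u$ and each group, $\Delta(u)$ is a linear combination of the matrices $\Delta(v)$ of the helpers $v\in S_u$ from that group. The column $b_0$ and all columns made of helpers survive. So does every layer obtained from $c_0$ by replacing at most $t$ leaves with helpers from their groups.
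- **(F3)** A readable region with two boundary edges and no core, called the *wall*, and $3t$ disjoint readable regions with cores, called *detectors*. Of the detectors, $t$ lie on one side of the wall and $2t$ on the other. Their designated leaves belong to $c_0$. No boundary edge of the wall or of a detector joins two nodes of the same $S_u$.

**Lemma 4.3.** *For every $x$, $j$ and $p$, a draw is favourable with probability at least $3/4$.*

The proof is a sampling argument on the tree. It is given in Appendix B.

### 4.2. The chosen fibre lies in one atom

**Intuition.** Helpers let columns and layers imitate each other's flips. This places the chosen fibre in three subspaces that every direct decomposition must respect. The detectors and the wall force these subspaces to meet in a line.

**Proposition 4.4.** *If the draw is favourable for $p=p_i$, then exactly one atom of $P_i''$ is nonzero on the fibre $(\cdot,b_0,c_0)$.*

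*Proof.* **Restoring the rows.** Let $P$ be the window of $p$ on the surviving columns and layers, but on all rows. Take a set of at most $D_1$ rows whose slices form a basis. Every translate of it within $\Omega_1$ is again a basis. By (3), a random translate contains fewer than one non-surviving row in expectation, so some translate survives entirely. Restriction to the surviving rows is thus injective on $V_1(P)$, and it suffices to prove the claim for $P$.

Put $y=z\oplus b_0\oplus c_0$ and $\varphi=P(\cdot,b_0,c_0)$. Note that $\varphi\neq0$.

**Three subspaces containing $\varphi$.** Let $K_1$ be the set of designated leaves of the $t$ detectors on the first side of the wall. Split the other $2t$ designated leaves into sets $K_2,K_3$ of size $t$.

Let $K=\{k_1,\dots,k_t\}$ be one of these sets, and write $b_0=\{u_1,\dots,u_t\}$. We define two formal linear combinations, each expanded multilinearly.

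- The combination of layers $\tilde c_K$ is obtained from $c_0$ by replacing each $k_h$ with the combination of helpers from its group that reproduces $\Delta(u_h)$.
- The combination of columns $\tilde b_K$ takes from each $B_h$ the combination of helpers that reproduces $\Delta(k_h)$.

By (F2), both use only surviving indices. The circuit is multilinear in the matrices of the disjoint regions $S_u$, so $P(\cdot,\tilde b_K,\tilde c_K)=\varphi$. Hence $\varphi$ lies in

$$N_K=\operatorname{span}\{P(\cdot,b,\tilde c_K): b\in\Omega_2''\}.$$

We claim that

$$N_{K_1}\cap N_{K_2}\cap N_{K_3}=\mathbb Q\varphi. \tag{4}$$

**Using the detectors.** Let $E$ be a detector with designated leaf $k$. Let $\Pi_E^1$ be the span of the functions $a\mapsto p_E(y\oplus a,\sigma)$. Let $\Pi_E^0$ be the corresponding span at $y\oplus k$. These spaces are independent by Lemma 4.1. Choose a complement $\Pi_E^*$ to their sum in the space of functions on subsets of $A\cap E$. Taking tensor products decomposes $\mathbb Q^{\Omega_1}$ into summands indexed by words in $\{0,1,*\}^{3t}$.

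Let $\omega_K$ be the word that is $0$ on the detectors of $K$ and $1$ elsewhere. By (F3), each $S_u$ lies inside or outside each detector, and likewise for the wall. Suppose that a column $b$ has no leaf in the detector $E$. Then, in $P(\cdot,b,\tilde c_K)$, the region $E$ contributes its value at $y\oplus k\oplus a$ if $k\in K$, and its value at $y\oplus a$ otherwise. Consequently:

> $(\ast)$ The vector $P(\cdot,b,\tilde c_K)$ is supported on words that agree with $\omega_K$ at every detector that $b$ does not meet.

Since $|b|=t$, every vector in $N_K$ is supported on words within Hamming distance $t$ of $\omega_K$.

Consider the sum of the distances from a word to $\omega_{K_1},\omega_{K_2},\omega_{K_3}$. A position contributes $1$, $2$ or $3$ according as its letter is $1$, $0$ or $*$. So only the all-ones word has sum at most $3t$. Every $v$ in the intersection (4) therefore satisfies $v=\pi v$, where $\pi$ is the projection onto the all-ones summand.

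**Using the wall.** Cutting the two boundary edges of the wall gives

$$\varphi=\sum_{\sigma,\sigma'\in[w]}F_\sigma\otimes W_{\sigma\sigma'}\otimes H_{\sigma'},$$

where the three factors are functions of the leaves of $A$ on the first side, in the wall, and on the second side.

Write $v=\pi v$ as a combination of the vectors $\pi P(\cdot,b,\tilde c_{K_1})$. By $(\ast)$, only columns that meet all $t$ detectors of $K_1$ contribute. Such a column has no leaf anywhere else. So the wall and the second side contribute the same factors as in $\varphi$, and $\pi$ fixes those factors. The same argument applies to $K_2$, with the sides exchanged. Thus, for some $F'_\sigma$ and $H'_{\sigma'}$,

$$v=\sum_{\sigma,\sigma'} F'_\sigma\otimes W_{\sigma\sigma'}\otimes H_{\sigma'}=\sum_{\sigma,\sigma'} F_\sigma\otimes W_{\sigma\sigma'}\otimes H'_{\sigma'}.$$

The $W_{\sigma\sigma'}$ are independent by Lemma 4.1. Hence $F'_\sigma\otimes H_{\sigma'}=F_\sigma\otimes H'_{\sigma'}$ for all $\sigma,\sigma'$. Choose $\sigma'$ with $H_{\sigma'}\ne0$, and apply a linear functional that equals $1$ on $H_{\sigma'}$. This gives $F'_\sigma=\kappa F_\sigma$ with $\kappa$ independent of $\sigma$. So $v=\kappa\varphi$, proving (4).

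**Conclusion.** By Lemma A.1(2), the projection associated with any atom preserves each $N_K$. By (4) it has $\varphi$ as an eigenvector, with eigenvalue $0$ or $1$. So the fibre of each atom is either $0$ or $\varphi$. These fibres sum to $\varphi\ne0$, so exactly one is nonzero. ∎

## 5. Reconstructing the circuits

### 5.1. Evaluating the components

**Algorithm 1** Unmixing along an edge of the cube

> **Input:** a point $x$ and a variable $j$.
>
> **Output:** the set $\{(q_i(x),q_i(x\oplus j)):i\in[r]\}$.
>
> 1. Repeat steps 2–4 independently $m=\lceil8\ln(2r/\delta)\rceil$ times.
> 2. Make a draw, query the window of $q$, and prune it.
> 3. Compute the atoms of the pruned tensor.
> 4. For each atom, record its pair of entries at $(a_0,b_0,c_0)$ and $(a_0\oplus j,b_0,c_0)$, unless the pair is $(0,0)$ or one of these indices was pruned.
> 5. Return the pairs recorded in more than $m/2$ repetitions.

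**Proposition 5.1.** *For every $x$ and $j$, Algorithm 1 is correct with probability at least $1-\delta$.*

*Proof.* The surviving sets depend only on the placement. By (3), the indices $a_0$, $a_0\oplus j$, $b_0$ and $c_0$ survive in all repetitions, except with probability at most $8mR^{-13}\le\delta/2$. By Lemma 4.3 and Hoeffding's inequality, every component has more than $m/2$ favourable draws, except with probability at most $re^{-m/8}\le\delta/2$. Assume that neither exception occurs.

By Proposition 3.4, every recorded pair comes from an atom of some $\mu_iP_i''$. By (G2), the pair determines $i$. In a draw that is favourable for $p_i$, Proposition 4.4 shows that component $i$ contributes the correct pair and no other. So the correct pair of each component wins a majority, and every other pair of that component does not. ∎

By (G2), the values $q_1(x),\dots,q_r(x)$ are distinct at every $x$. Label the components by their values at $0$. To evaluate them at $x$, walk from $0$ to $x$ one coordinate at a time, and match equal values in consecutive outputs. Thus at most $n$ calls to Algorithm 1 give the labelled vector $(q_1(x),\dots,q_r(x))$.

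### 5.2. Recovering a tree and its tables

We now have an oracle for a single component $p=q_i$, on an unknown tree $\tau$. For disjoint $X,Y\subseteq[n]$, let $\mathrm{Flat}(X,Y)$ be the matrix $(p(a\cup b))_{a\subseteq X,\,b\subseteq Y}$. Put $k=2\lceil\log_2w\rceil$.

**Lemma 5.2.** *If an edge of $\tau$ separates $X$ from $Y$, then $\mathrm{Flat}(X,Y)$ has rank at most $w$. If $|X|,|Y|\ge k$, the converse also holds.*

*Proof.* For the first claim, sum over the state of the separating edge.

Suppose that no edge separates the sets. Then the subtrees spanned by $X$ and $Y$ share an internal node. Each uses at least two of its three edges, so they share an edge $e$. Both sides of $e$ therefore meet both $X$ and $Y$.

We give a witness. Put the identity matrix on every edge except $e$, so that the two sides have hidden states $\sigma$ and $\sigma'$. On $e$, put the indicator of the $w+1$ pairs

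$$(1,1),(2,2),\dots,(w,w),(1,2).$$

One side contains at least $k/2$ leaves of $X$. Let them emit the binary code of the state on that side. Let one leaf of $X$ on the other side emit the indicator that its own state is $1$. Whichever side was used, these emissions distinguish all $w+1$ pairs. Do the same for $Y$, and give all other leaves the all-ones table.

The matrix now has exactly $w+1$ nonzero entries, in distinct rows and distinct columns. Its rank is $w+1$. ∎

**Lemma 5.3.** *Let $d=\min(\operatorname{rank}\mathrm{Flat}(X,Y),\,w+1)$. With probability at least $1-\eta$, a submatrix on $O(w^2\log(w/\eta))$ uniformly random rows and columns has rank at least $d$.*

*Proof.* Take $d$ independent rows. Every translate of this set is also independent. So a subspace of dimension less than $d$ misses a row in every translate, and hence misses at least a $1/d$ fraction of all rows. Each random row therefore raises the rank with probability at least $1/d$, until the rank is $d$. Now fix $d$ independent sampled rows and apply the same argument to the columns. ∎

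We can thus test whether any flattening has rank at most $w$. When it does, we also obtain a maximal nonsingular submatrix.

**Finding the tree.** A *clade* is the set of leaves on one side of an edge. Suppose that $X$ and $Y$ have size at least $k$ and are separated by an edge. The clades that contain $X$ and avoid $Y$ form a chain, and we can find the largest. Process the remaining leaves one at a time, adding a leaf to $X$ if the sets remain separated and to $Y$ otherwise. Lemma 5.2 supplies the test.

Some edge has at least $n/3$ leaves on each side. Random disjoint $k$-sets $X,Y$ fall on opposite sides of it with probability at least $4^{-2k}=1/\mathrm{poly}(w)$. Repeated trials therefore find a first split of $\tau$ with at least $k$ leaves on each side. We refine both sides recursively. Let $S$ be the current clade.

- *If $|S|\ge4k$,* choose a random $k$-set $X\subset S$ and a random leaf $u\in S\setminus X$. Put $Y=([n]\setminus S)\cup\{u\}$. If $X$ and $Y$ are separated, the procedure above returns a clade properly contained in $S$. With probability at least $4^{-k}/n$, the set $X$ lies in the larger child of $S$ and $u$ lies in the other child. The procedure then returns the larger child. Repeat polynomially often, split $S$ according to the largest answer, and recurse on both parts.
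- *If $|S|<4k$,* test every $S'\subseteq S$ for $\operatorname{rank}\mathrm{Flat}(S',[n]\setminus S')\le w$. Dynamic programming over subsets finds a binary hierarchy on $S$ whose members all pass. Such a hierarchy exists, because $\tau$ provides one. This takes $2^{O(k)}=\mathrm{poly}(w)$ tests and steps.

The result is a binary hierarchy on $[n]$ in which every flattening has rank at most $w$. It contains every split of $\tau$ with at least $4k$ leaves on both sides.

**Finding the tables.** This step is standard (Beimel et al., 2000; Ballani et al., 2013). For each member $S$ of the hierarchy, find rows $I_S$ and columns $J_S$ of a maximal nonsingular submatrix of $\mathrm{Flat}(S,[n]\setminus S)$. The vector

$$g_S(a)=p(a,J_S)\,p(I_S,J_S)^{-1}$$

expresses row $a$ in terms of the rows $I_S$. If $S$ has children $S_1,S_2$, applying these expressions in turn gives

$$g_S(a_1\cup a_2)=\sum_{\alpha\in I_{S_1},\,\beta\in I_{S_2}}g_{S_1}(a_1)_\alpha\;g_{S_2}(a_2)_\beta\;g_S(\alpha\cup\beta).$$

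So the vectors $g_S(\alpha\cup\beta)$ form the table at $S$, and $g_{\{j\}}$ is the table at leaf $j$. At the root, $I_{[n]}$ is a single point $x^*$, and $p(x)=g_{[n]}(x)\,p(x^*)$. Absorb the root into a neighbour and pad the tables with zeros. This gives a structured circuit of width $w$ that computes $p$.

### 5.3. Running time analysis

**Algorithm 2** Main algorithm

> 1. Simulate queries to $q/Z$ by interpolation from $f$.
> 2. Use Algorithm 1 to simulate labelled oracles for $q_1/Z,\dots,q_r/Z$.
> 3. For each $i$, find a tree and its tables as in Section 5.2.
> 4. Obtain each mixture weight by summing the two rows of every leaf table and evaluating the circuit.

*Proof of Theorem 1.1.* With correct oracles, polynomially many repetitions make step 3 succeed for all components with probability at least $0.95$. It then needs at most $Q=\mathrm{poly}(n,r,w)$ calls to Algorithm 1, where $Q$ does not depend on $\delta$. Set $\delta=1/(20Q)$. By Proposition 5.1, all calls are correct with probability at least $0.95$.

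A window has $R^{O(1)}=\mathrm{poly}(n,r,w)$ entries, each of polynomial bit length. Pruning is linear algebra over $\mathbb Q$, and atoms are computed in polynomial time by Lemma A.1. The statement about splits was proved in Section 5.2. ∎

## 6. Conclusion and future directions

Generic mixtures of structured circuits can be taken apart in polynomial time from an exact PGP oracle, provided that the width and $\log r$ are at most a small power of $n$. No relation between the trees is needed, and the components are separated before any tree is found.

Three questions remain. The first is to reduce the exponent, ideally to a query count close to the number of parameters. The second is to tolerate noise, since our algorithm relies on exact ranks. The third is to treat families whose tables are constrained, such as deterministic circuits, fully observed graphical models and hidden Markov models with tied parameters. These need not be generic in the sense of Definition 3.2.

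## A. Direct sums and the centroid

The following facts are known (see Huang et al., 2021; Canino et al., 2025). We include a proof over $\mathbb Q$.

**Lemma A.1.** *Let $T$ be a nonzero rational tensor with three modes.*

1. *$T$ has a unique direct decomposition into terms that have no further direct decomposition. It can be computed in polynomial time.*
2. *Each atom is obtained by applying a projection of $V_1(T)$ to the mode-1 fibres of $T$. For every linear combination $\tilde c$ of layers, this projection preserves $\operatorname{span}_bT(\cdot,b,\tilde c)$.*

*Proof.* The *centroid* of $T$ is the space of triples $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$, with $\Lambda_\nu\in\mathrm{End}(V_\nu(T))$ acting in mode $\nu$, such that

$$\Lambda_1T=\Lambda_2T=\Lambda_3T.$$

Each $\Lambda_\nu$ is determined by this common tensor. Maps acting in different modes commute. So for two elements $\Lambda,\Gamma$ of the centroid,

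$$\Lambda_1\Gamma_1T=\Gamma_2\Lambda_1T=\Lambda_3\Gamma_2T=\Gamma_1\Lambda_3T=\Gamma_1\Lambda_1T,$$

and similarly in the other modes. Also $\Lambda_1\Gamma_1T=\Gamma_\nu\Lambda_\nu T$ for $\nu=2,3$. Hence the centroid is a commutative algebra.

Orthogonal nonzero idempotents that sum to the identity give a direct decomposition of $T$. Conversely, a direct decomposition satisfies $V_\nu(T)=\bigoplus_lV_\nu(T_l)$, and its projections are such idempotents. A finite-dimensional commutative algebra has a unique complete set of primitive idempotents. This proves existence and uniqueness.

A basis of the centroid is found by solving a linear system. For each basis element, factor its minimal polynomial (Lenstra et al., 1982) and compute the idempotents of its primary decomposition. Take the common refinement of these decompositions.

This refinement separates any two local factors of the algebra. Indeed, their normalized traces are different linear functionals, so they differ on some basis element. On a local factor, the minimal polynomial of that element is a power of an irreducible polynomial, and the normalized trace is the mean of its roots. The two irreducible polynomials are therefore different. This proves (1).

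For (2), let $\Lambda$ be the idempotent of the atom. Then

$$\Lambda_1\big(T(\cdot,b,\tilde c)\big)=(\Lambda_2T)(\cdot,b,\tilde c),$$

which is a linear combination of the vectors $T(\cdot,b',\tilde c)$. ∎

## B. A random draw is favourable

We first find many candidate detectors in an arbitrary tree. An *$s$-block* is a region partitioned into connected parts, each with at least $s$ leaves: one part incident with each boundary edge, and one further part called its core.

**Lemma B.1.** *A binary subtree that hangs from an edge and has $N'\ge3s$ leaves contains at least $N'/(24s)$ disjoint $s$-blocks.*

*Proof.* Call a node *heavy* if at least $3s$ leaves lie below it. Suppose that $m$ heavy nodes have no heavy child. The subtree below such a node has fewer than $6s$ leaves. It contains a subtree with between $s$ and $2s-1$ leaves, and taking that subtree as the core makes it an $s$-block.

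The heavy nodes with exactly one heavy child form at most $2m$ chains. Attach to each such node the subtree of its other child, which has fewer than $3s$ leaves. Cut each chain greedily into runs with at least $s$ and fewer than $4s$ leaves. Group consecutive runs in threes. Each triple is an $s$-block, with the middle run as its core. Fewer than $9s$ leaves per chain are left over.

If there are $m'$ triples, then $N'\le6sm+18sm+12sm'\le24s(m+m')$. ∎

*Proof of Lemma 4.3.* Let $Y=b_0\cup c_0$ and $N=|A|+|Y|$. For $M\ge M_0$ we have $|Y|N\le M^3$ and $\ell\ge\gamma+1$.

**(F1).** Embed $\tau$ in the plane. Mark $M^4$ leaves, spaced as evenly as possible in the cyclic order, and consider the segments of the marked set. The leaves of a segment form at most two arcs of unmarked leaves, so a segment has at most $2n/M^4$ leaves.

By a union bound, the probability that some target is marked, or shares a segment with another element of $A\cup Y$, is

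$$O\big(|Y|\,(M^4/n+N/M^4)\big)=O(1/M).$$

Otherwise, let $S_u$ be the segment that contains $u$.

**(F2).** Generate the target of each group as the first element of a uniformly random ordered sample of $M^{10}$ distinct elements of that group. Let the other sampled elements be the helpers.

Given the placement, an index formed from specified positions in these samples is uniformly distributed. By (3), it fails to survive with probability at most $2R^{-13}$. Condition (F2) involves at most $R^{10}$ columns and at most $(\gamma tM^{10}+1)^t\le R^{12}$ layers. So all of them survive, except with probability $O(1/R)$.

By translation invariance, the required linear dependencies hold at $z$ if and only if they hold at $0$. Take $z=0$. Regard each $\Delta(v)$ as a vector in the direct sum of the matrix spaces of all segments, with $\Delta(v)=0$ for marked leaves. This space has dimension at most $2M^4w^2\le2M^6$.

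A given target and the helpers of a given group form an exchangeable tuple of $M^{10}$ leaves. At most $2M^6$ of their vectors can lie outside the span of the others. So the target's vector does so with probability at most $2M^{-4}$. There are $|Y|^2\le M^3$ pairs of a target and a group, giving total failure probability $O(1/M)$. Projecting a dependency onto the summand of $S_u$ leaves only helpers in $S_u$.

**(F3).** Condition on the set $A\cup Y$. The targets are then a uniformly random tuple of its elements other than $j$. Let $\tau'$ be the subtree spanned by $A\cup Y$, with nodes of degree two suppressed.

*The wall.* Start at a leaf of $\tau'$ and walk inwards, always entering the branch with more leaves. Each step keeps at least half of the leaves ahead. Let $e_1,e_2,e_3$ be the first edges with at most $N/2$, $N/8$ and $N/32$ leaves ahead. They have more than $N/4$, $N/16$ and $N/64$ leaves ahead, respectively.

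Take the region between $e_1$ and $e_3$ as the wall, divided into two readers by $e_2$. Each reader has at least $N/32-|Y|\ge\ell$ leaves of $A$. Each side of the wall has at least $N/64$ leaves.

*The detectors.* Put $s=2\ell$. By Lemma B.1, each side contains at least $N/(1536s)$ disjoint $s$-blocks. Call a block *hit* if its core contains an element of $c_0$, and reveal these elements one at a time. While fewer than $3t$ blocks on a given side are hit, the cores of the other blocks on that side contain at least

$$N/1536-6t\ell-1\ \ge\ N/4000$$

eligible leaves. So each of the $10^5t$ elements hits a new block on that side with probability at least $1/4000$. By a Chernoff bound, at least $3t$ blocks are hit on each side, except with probability at most $2e^{-9}$.

At most $|Y|/\ell\le t$ blocks contain more than $\ell$ targets. After discarding them, at least $2t$ hit blocks remain on each side. Every part of a remaining block has at least $s-\ell=\ell$ leaves of $A$. These blocks are therefore readable, with a designated leaf from $c_0$, and they supply the detectors.

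*Returning to $\tau$.* Each boundary edge used above corresponds to a path in $\tau$ between two branching nodes of the subtree spanned by $A\cup Y$. Under (F1), a region $S_u$ has two boundary edges and one leaf of $A\cup Y$, so it contains at most one such branching node. The regions $S_u$ are disjoint, so the path has an edge that does not join two nodes of the same $S_u$. Use this edge as the boundary in $\tau$. The divisions between parts may be placed anywhere on their paths. This gives (F3).

The total failure probability is at most $2e^{-9}+O(1/M)$, which is less than $1/4$ when $M_0$ is large enough. ∎
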